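# A short proof of convergence for the noisy radial basis function method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and self-contained proof of the main convergence theorem of Banholzer, Fliege and Werner for their radial basis function (RBF) method for noisy global optimisation. The theorem concerns surface splines, weights bounded away from zero and regularisation parameters with $n\gamma_n\to0$. It states that the iterates are dense in the compact parameter space if the target values are sufficiently low in infinitely many iterations. We write the uncertainty measure of the method as the minimum of a quadratic form. One test vector bounds this minimum from above, and one integral of squares bounds it from below. The proof needs no determinants, native spaces or Fourier transforms, and it keeps the hypotheses of the theorem unchanged. It also bounds the fill distance of the iterates, and a brief additional argument shows that boundedness of $n\gamma_n$ is enough.

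**Keywords** Global optimisation · Noisy objective function · Response surface methods · Radial basis functions · Surface splines

**Mathematics Subject Classification** 90C26 · 41A05

## 1 Introduction

We consider the global optimisation problem

$$\min_{x\in\mathcal X} f(x) \tag{1}$$

for a continuous function $f$ on a nonempty compact set $\mathcal X\subset\mathbb R^d$. Evaluations of $f$ are costly and inexact: in iteration $n$, one only knows approximations $\hat f^{(n)}(x_i)$ to its values at the sample points $x_1,\dots,x_n$. These approximations may be fixed once computed, or they may be refined later. Our arguments apply to both models of noise.

For exact function values, Gutmann [5, 6] proposed to interpolate the data by radial basis functions and to sample next where a chosen target value can be attained by the least bumpy surface. Following ideas of Žilinskas [16], Banholzer, Fliege and Werner [1] extended this method to noisy values by means of regularised least-squares approximants. Since convergence for every continuous objective is tied to the density of the sample points, see Törn and Žilinskas [12], their main result, Theorem 5 in [1], is a density theorem.

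The only earlier proof of this theorem that we know is the one in [1], Sect. 5.3, which adapts Gutmann's. It studies a function $\mu_n$ whose reciprocal measures the uncertainty of the surface. A first lemma writes $\mu_n$ as a ratio of determinants and finds its growth near a sample point by row and column operations. A second lemma transfers this to convergent subsequences of the iterates, exchanging the unisolvent set if necessary. A third lemma bounds $\mu_n$ in a ball free of sample points. It rests on a theorem, quoted from [6], which places smooth compactly supported functions in the native space of a surface spline.

In this paper, we obtain all the required estimates from a single formula, which expresses $v_n=1/\mu_n$ as the minimum of a quadratic form. Inserting one explicit vector replaces the first two lemmas. Writing the form as an integral of squares replaces the third lemma together with the native space theorem. Density then follows from one chain of inequalities. Beyond calculus and linear algebra, we use only the conditional positive definiteness of the spline, which is a hypothesis of the theorem.

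The ideas that we combine have well-known origins. The minimum formula is the classical description of the kriging variance, or squared power function, see Matheron [9] and Wu and Schaback [15]; the latter also bound it by inserting vectors that reproduce polynomials. Vazquez and Bect [13] prove density for the expected improvement algorithm by comparing the variance at a new iterate with the variance in an empty ball, and we follow the same plan. Our use of the target value condition is Gutmann's [5].

Lower bounds of the kind given in Lemma 2 are also known, see Pitt [10] and Schaback [11]. For Sobolev-type kernels they are derived from the norm of a bump function by De Marchi et al. [2], Wenzel et al. [14] and Karvonen and Oates [8]. Our derivation instead borrows the decomposition of a radial kernel into rescaled autocorrelations from Fefferman and de la Llave [3], see also Gneiting [4] and Hainzl and Seiringer [7]. With a smooth bump, this decomposition treats all surface splines in all dimensions by one calculation. Our contribution is the resulting proof of the density theorem, together with the two consequences in Sect. 3.3.

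Section 2 recalls the method. Section 3 states and proves the convergence theorem, and Sect. 4 concludes. Table 1 collects the main notation.

**Table 1** Main notation

| Notation | Meaning |
|---|---|
| $\phi,\ \nu,\ m$ | Surface spline, its exponent and its order |
| $\mathcal P_m^d$ | Polynomials in $d$ variables of degree less than $m$ |
| $\gamma_n,\ w_i$ | Regularisation parameter and weights |
| $s_n,\ f_n^*$ | Response surface and target value |
| $v_n=1/\mu_n$ | Uncertainty measure |
| $\Delta_n(y)$ | Distance from $y$ to $\{x_1,\dots,x_n\}$ |
| $h_n$ | Fill distance $\max_{y\in\mathcal X}\Delta_n(y)$ |

## 2 The RBF method for noisy objective functions

We recall the method of [1], Sect. 4, and suppress the superscript $\gamma_n$ used there. Throughout, $\|\cdot\|$ is the Euclidean norm.

A *surface spline* with exponent $\nu\in\mathbb N$ is given by $\phi(0)=0$ and

$$\phi(r)=\begin{cases}\pm r^\nu, & \nu\text{ odd},\\ \pm r^\nu\log r, & \nu\text{ even},\end{cases}\qquad r>0, \tag{2}$$

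and its order is an integer $m\ge\lfloor\nu/2\rfloor+1$. In particular, $2m>\nu$. Given finitely many points $x_i\in\mathbb R^d$, we call a real vector $a=(a_i)$ *balanced* if $\sum_i a_ip(x_i)=0$ for all $p\in\mathcal P_m^d$, and we write

$$Q(a):=\sum_{i,j}a_ia_j\,\phi(\|x_i-x_j\|). \tag{3}$$

The sign in (2), left implicit in [1], is the one that makes $\phi$ conditionally positive definite of order $m$. Hence $Q(a)\ge0$ for every balanced $a$.

### 2.1 Construction of response surface

Let $\mathcal A$ be the space of all functions $s=\sum_i\lambda_i\phi(\|\cdot-z_i\|)+p$ with finitely many centres $z_i\in\mathcal X$, balanced coefficients $\lambda$, and $p\in\mathcal P_m^d$. It carries the semi-inner product $\langle s,u\rangle_\phi=\sum_i\lambda_iu(z_i)$, with semi-norm $\|\cdot\|_\phi$.

The initial points $x_1,\dots,x_{n_0}$ are *unisolvent*, i.e. no nonzero $p\in\mathcal P_m^d$ vanishes at all of them. For $n\ge n_0$, $\gamma_n>0$ and positive weights $w_i$, the response surface $s_n$ solves

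$$\min_{s\in\mathcal A}\ \gamma_n\|s\|_\phi^2+\frac1n\sum_{i=1}^n w_i\big(s(x_i)-\hat f^{(n)}(x_i)\big)^2. \tag{4}$$

We shall only use that $s_n$ is continuous on $\mathcal X$.

### 2.2 Determination of next evaluation point

For $y\in\mathcal X$, let

$$\mu_n(y):=\min\Big\{\|l\|_\phi^2+\frac1{n\gamma_n}\sum_{i=1}^n w_i\,l(x_i)^2\ :\ l\in\mathcal A,\ l(y)=1\Big\}. \tag{5}$$

The method computes this value from a linear system, cf. [1], (35) and (38). Put $x_0:=y$, and let $e_0,\dots,e_n$ be the unit vectors of $\mathbb R^{n+1}$. Let $P=(p_k(x_i))_{i,k}$, $0\le i\le n$, for a basis $\{p_k\}$ of $\mathcal P_m^d$, and let $M$ be the symmetric matrix with

$$a^\top Ma=Q(a)+n\gamma_n\sum_{i=1}^n\frac{a_i^2}{w_i},\qquad a=(a_0,\dots,a_n)^\top .$$

The matrix $P$ has full column rank. Moreover, $M$ is positive definite on balanced vectors, since these satisfy $Q(a)\ge0$ and $\sum_ia_i=0$. Thus the system

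$$M\lambda+Pb=e_0,\qquad P^\top\lambda=0 \tag{6}$$

has a unique solution, and $\mu_n(y)=\lambda_0$.

To verify the last claim, let $l=\sum_{i=0}^n\lambda_i\phi(\|\cdot-x_i\|)+\sum_kb_kp_k$. By (6), we have $l(y)=1$ and $l(x_i)=-n\gamma_n\lambda_i/w_i$ for $i\ge1$, so that

$$\langle l,u\rangle_\phi+\frac1{n\gamma_n}\sum_{i=1}^n w_i\,l(x_i)u(x_i)=\lambda_0\,u(y),\qquad u\in\mathcal A .$$

Taking $u$ with $u(y)=0$ shows that $l$ solves (5), and taking $u=l$ gives the value $\lambda_0$.

For a target value $f_n^*$, the next point minimises

$$g_n(y):=\mu_n(y)\,[s_n(y)-f_n^*]^2, \tag{7}$$

where $g_n:=\mu_n$ if $f_n^*=-\infty$.

### 2.3 Summary of the method

The iterates of Algorithm 2 in [1] are generated as follows.

**Algorithm 1** (*RBF method for noisy objective functions*).

0. **Initial step:** Choose a unisolvent set $\{x_1,\dots,x_{n_0}\}\subset\mathcal X$ and obtain noisy function values there.
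1. **Iteration step:** For $n=n_0,n_0+1,\dots$:
   - Choose $\gamma_n>0$ and compute $s_n$ from (4).
   - Choose $f_n^*\in[-\infty,\min_{\mathcal X}s_n]$.
   - Let $x_{n+1}$ minimise $g_n$ on $\mathcal X\setminus\{x_1,\dots,x_n\}$.
   - Obtain a noisy value at $x_{n+1}$, and possibly refine the earlier values.

As in [1], the formulation presupposes that the minimiser $x_{n+1}$ exists.

## 3 Convergence of method

### 3.1 Convergence result

Let $\Delta_n(y):=\min_{1\le i\le n}\|y-x_i\|$, let $i(y)$ be the largest index attaining this minimum, and put

$$\eta_n(y):=\Delta_n(y)+w_{i(y)}^{-1/2}.$$

Fix constants $\tau>0$ and $0\le\rho<\min\{\nu,2\}$. The target value condition (44) of [1] reads

$$f_n^*<\min_{y\in\mathcal X}\Big[s_n(y)-\tau\|s_n\|_\infty\,\eta_n(y)^{\rho/2}\Big], \tag{8}$$

where $\|\cdot\|_\infty$ is the maximum norm on $\mathcal X$.

**Theorem 1** ([1], Theorem 5) *Let $\phi$ be a conditionally positive definite surface spline of order $m$, and let $\{x_n\}$ be generated by Algorithm 1 with weights bounded away from zero. If (8) holds for infinitely many $n$ and $n\gamma_n\to0$, then $\{x_n\}$ is dense in $\mathcal X$.*

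### 3.2 Proof of convergence

Set $\kappa=1$ if $\nu=1$, choose any $\kappa\in(\rho,2)$ if $\nu=2$, and set $\kappa=2$ if $\nu\ge3$. In each case,

$$\rho<\kappa\le2\qquad\text{and}\qquad|\phi(r)|\le Cr^\kappa\ \text{ for }\ 0\le r\le\operatorname{diam}\mathcal X . \tag{9}$$

Here and below, $c$ and $C$ denote positive constants that do not depend on $n$ or $y$ and may change from line to line. Since the weights are bounded away from zero, $0<\eta_n(y)\le C$.

We need three lemmas on $v_n:=1/\mu_n$. In each of them, $n\ge n_0$ and $x_0=y\in\mathcal X$. The first provides the minimum formula.

**Lemma 1** *We have $\mu_n(y)>0$ and*

$$v_n(y)=\min\{a^\top Ma\ :\ a\text{ balanced},\ a_0=1\}.$$

*Proof* By (6), every balanced $a$ satisfies $a^\top M\lambda=a_0$. Unisolvence provides a balanced $a$ with $a_0=1$, so $\lambda\neq0$ and $\mu_n(y)=\lambda_0=\lambda^\top M\lambda>0$. For any such $a$, the Cauchy–Schwarz inequality gives

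$$1=(a^\top M\lambda)^2\le\mu_n(y)\,a^\top Ma,$$

with equality for $a=\lambda/\lambda_0$. $\square$

The second lemma shows that the uncertainty stays large away from the sample points.

**Lemma 2** *We have $v_n(y)\ge c\,\Delta_n(y)^\nu$.*

*Proof* We may assume that $\delta:=\Delta_n(y)>0$. By Lemma 1, it suffices to show that $Q(a)\ge c\,\delta^\nu$ for every balanced $a$ with $a_0=1$.

Fix a radial function $\psi\in C^\infty(\mathbb R^d)$ that vanishes for $\|x\|\ge1/2$ and has $\int\psi^2=1$. For a unit vector $\theta$, let $K(r):=\int\psi(x)\psi(x-r\theta)\,dx$. The function $K$ does not depend on $\theta$. It is smooth and even on $\mathbb R$, and it vanishes for $|r|\ge1$. With $r_{ij}:=\|x_i-x_j\|$, define

$$G(t):=\int_{\mathbb R^d}\Big(\sum_{i=0}^na_i\,\psi(x-tx_i)\Big)^2dx=\sum_{i,j=0}^na_ia_j\,K(tr_{ij}).$$

For $t\ge1/\delta$, the bump centred at $tx_0$ overlaps none of the others, so $G(t)\ge1$. As $G\ge0$ everywhere,

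$$I:=\int_0^\infty G(t)\,t^{-\nu-1}\,dt\ \ge\ \delta^\nu/\nu. \tag{10}$$

We now show that $I$ is a fixed multiple of $Q(a)$. For even $k\le\nu$, the function $\|x-x'\|^k$ is a polynomial of degree less than $2m$. Each of its monomials thus has degree less than $m$ in $x$ or in $x'$, and therefore

$$\sum_{i,j}a_ia_j\,r_{ij}^k=0\qquad(k\le\nu,\ k\text{ even}). \tag{11}$$

For odd $k$, we have $K^{(k)}(0)=0$. Hence $G^{(k)}(0)=K^{(k)}(0)\sum_{i,j}a_ia_jr_{ij}^k=0$ for all $0\le k\le\nu$. Also, $G$ is constant for large $t$. We may therefore integrate by parts $\nu+1$ times without boundary terms. Substituting $u=tr_{ij}$ in each summand then yields

$$\begin{aligned}\nu!\,I&=-\int_0^\infty G^{(\nu+1)}(t)\log t\,dt\\&=-\sum_{r_{ij}>0}a_ia_j\,r_{ij}^\nu\int_0^\infty K^{(\nu+1)}(u)\,(\log u-\log r_{ij})\,du\\&=-\sum_{r_{ij}>0}a_ia_j\,r_{ij}^\nu\,\big(A+K^{(\nu)}(0)\log r_{ij}\big),\end{aligned}$$

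where $A:=\int_0^\infty K^{(\nu+1)}(u)\log u\,du$. If $\nu$ is odd, then $K^{(\nu)}(0)=0$. If $\nu$ is even, then the terms containing $A$ sum to zero by (11). In both cases, $I=BQ(a)$ for a real number $B$ that depends only on $\psi$ and $\nu$. Since $Q(a)\ge0$, inequality (10) forces $B>0$ and $Q(a)\ge\delta^\nu/(\nu B)$. $\square$

The third lemma shows that the uncertainty is small near a sample point.

**Lemma 3** *We have $v_n(y)\le C\big(\Delta_n(y)^\kappa+n\gamma_n\,\eta_n(y)^2\big)$.*

*Proof* By unisolvence, there are fixed polynomials $L_1,\dots,L_{n_0}\in\mathcal P_m^d$ such that $p=\sum_{k=1}^{n_0}p(x_k)L_k$ for all $p\in\mathcal P_m^d$. For $1\le j\le n$, let $r:=\|y-x_j\|$ and

$$a:=e_0-e_j-q,\qquad q:=\sum_{k=1}^{n_0}\big(L_k(y)-L_k(x_j)\big)e_k. \tag{12}$$

Then $a$ is balanced, $a_0=1$, and $\|q\|\le Cr$. Expanding (3) gives

$$Q(a)=-2\phi(r)-2\sum_{k=1}^{n_0}q_k\big[\phi(\|y-x_k\|)-\phi(\|x_j-x_k\|)\big]+Q(q).$$

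The last two terms are at most $Cr^2$ in absolute value, because $\phi$ is Lipschitz on $[0,\operatorname{diam}\mathcal X]$ and $q$ has at most $n_0$ nonzero entries. With (9) and the lower bound on the weights, we obtain

$$Q(a)\le Cr^\kappa\qquad\text{and}\qquad\sum_{i=1}^n\frac{a_i^2}{w_i}\le\frac2{w_j}+Cr^2. \tag{13}$$

Now take $j=i(y)$ and apply Lemma 1. $\square$

It remains to compare the new iterate with an arbitrary point.

*Proof of Theorem 1* Fix $n$ satisfying (8), and write $z:=x_{n+1}$ and $\eta:=\eta_n(z)$. Let $y\in\mathcal X\setminus\{x_1,\dots,x_n\}$. If $f_n^*$ is finite, then (8) gives $s_n(z)-f_n^*>\tau\|s_n\|_\infty\eta^{\rho/2}$ and

$$0<s_n(y)-f_n^*\le s_n(z)-f_n^*+2\|s_n\|_\infty\le\big(1+2\tau^{-1}\eta^{-\rho/2}\big)\big(s_n(z)-f_n^*\big).$$

Thus $g_n(z)\le g_n(y)$ implies

$$v_n(y)\le\big(1+2\tau^{-1}\eta^{-\rho/2}\big)^2v_n(z).$$

This also holds for $f_n^*=-\infty$, where $v_n(y)\le v_n(z)$.

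As $\Delta_n(z)\le\eta\le C$ and $\rho<\kappa\le2$, Lemmas 2 and 3 now give

$$c\,\Delta_n(y)^\nu\le v_n(y)\le C\eta^{-\rho}v_n(z)\le C\big(\Delta_n(z)^{\kappa-\rho}+n\gamma_n\big). \tag{14}$$

Hence, whenever (8) holds, the fill distance $h_n:=\max_{y\in\mathcal X}\Delta_n(y)$ satisfies

$$h_n^\nu\le C\big(\Delta_n(x_{n+1})^{\kappa-\rho}+n\gamma_n\big). \tag{15}$$

We have $\Delta_n(x_{n+1})\to0$, since otherwise the compact set $\mathcal X$ would contain infinitely many points at mutual distances bounded away from zero. So the right-hand side of (15) tends to zero. As (15) holds for infinitely many $n$, we get $\inf_nh_n=0$, which means that $\{x_n\}$ is dense in $\mathcal X$. $\square$

### 3.3 Further consequences

The proof of Theorem 1 is complete, but its estimates yield two further results. The first applies, for instance, to a cyclic choice of target values that includes $f_n^*=-\infty$.

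**Corollary 1** *In the setting of Theorem 1, let $\kappa$ be as in (9). Assume that $n\gamma_n=\mathcal O(n^{-(\kappa-\rho)/d})$ and that, for some fixed $L$, condition (8) holds at least once in any $L$ consecutive iterations. Then $h_n=\mathcal O(n^{-(\kappa-\rho)/(\nu d)})$.*

*Proof* For large $N$, the set $J$ of all $n\in[N/2,N]$ satisfying (8) has at least $N/(3L)$ elements. The points $x_{n+1}$, $n\in J$, have mutual distances at least $\delta:=\min_{n\in J}\Delta_n(x_{n+1})$, so a comparison of volumes gives $\delta\le CN^{-1/d}$. Apply (15) to an index $n\in J$ attaining this minimum, and use $h_N\le h_n$. $\square$

The second result weakens the assumption on $\gamma_n$. It covers the first case of Theorem 3 in [1], where the adaptive choice of $\gamma_n$ is only shown to satisfy $\gamma_n=\mathcal O(1/n)$.

**Proposition 1** *Theorem 1 remains true if $n\gamma_n\to0$ is replaced by the assumption that $\{n\gamma_n\}$ is bounded.*

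*Proof* With $z$ and $\eta$ as above, Lemma 3 now gives $v_n(z)\le C\eta^\kappa$. Whenever (8) holds, the first two inequalities in (14) thus imply $h_n^\nu\le Cv_n(z)^{1-\rho/\kappa}$. It therefore suffices to show that $v_n(x_{n+1})\to0$.

Fix $\epsilon\in(0,1)$ and $k\in\mathbb N$, and partition $\mathcal X$ into finitely many sets of diameter at most $\epsilon$. Only finitely many iterates are among the first $k$ to fall into their set. For all large $n$, there are hence $k$ indices $j\le n$ with $\|x_{n+1}-x_j\|\le\epsilon$.

Let $\bar a$ be the mean of the corresponding vectors (12) for $y=x_{n+1}$. It is balanced, and $\bar a_0=1$. Since $Q$ is convex on balanced vectors, (13) gives $Q(\bar a)\le C\epsilon^\kappa$. The mean of the $k$ vectors $e_j$ has squared norm $1/k$, and the mean of the vectors $q$ has norm at most $C\epsilon$. Thus $\sum_{i\ge1}\bar a_i^2/w_i\le C(1/k+\epsilon^2)$. Lemma 1 yields $\limsup_nv_n(x_{n+1})\le C(\epsilon^\kappa+1/k)$, where $C$ does not depend on $\epsilon$ or $k$. Let $\epsilon\to0$ and $k\to\infty$. $\square$

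## 4 Conclusions

We have proved the density theorem of [1] under its original hypotheses from a minimum formula for the uncertainty measure and two elementary bounds on that minimum. The argument gives the explicit estimate (15) for the fill distance, and it extends to bounded sequences $\{n\gamma_n\}$. Like the original theorem, our results are restricted to surface splines, whose scaling behaviour is used in Lemma 2. We do not claim that the rate in Corollary 1 is sharp in general.
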